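\documentclass[aps,pra,amsmath,amssymb,twocolumn]{revtex4-1}

\usepackage{amsthm}
\usepackage{dsfont}
\usepackage{hyperref}

\newtheorem{thm}{Theorem}
\newtheorem{prop}[thm]{Proposition}
\newtheorem{cor}[thm]{Corollary}
\theoremstyle{definition}
\newtheorem*{rem}{Remark}

\newcommand{\I}{\mathcal{I}_2}
\newcommand{\E}{\mathcal{E}_2}
\newcommand{\G}{\mathcal{G}}
\newcommand{\id}{\mathds{1}}

\begin{document}

\title{The Gaussian R\'enyi-2 correlations hierarchy from subadditivity and a phase space rotation}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Lami, Hirche, Adesso and Winter proved that, in every bipartite Gaussian state with any number of modes per party, half the R\'enyi-2 mutual information bounds the Gaussian R\'enyi-2 entanglement, which in turn bounds the Gaussian steerability, and that the three quantities agree on pure states. We give a short proof of this theorem using only Williamson's normal form and elementary facts about block matrices. The first bound turns out to be ordinary subadditivity of the log-determinant, applied after the variables of one party are advanced by a quarter period of the normal modes. The second is the uncertainty principle on a suitable set of modes. Neither matrix means nor comparison theorems for symplectic eigenvalues are needed.
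\end{abstract}

\maketitle

Steering implies entanglement \cite{Wiseman}, and entanglement implies correlation. It is natural to ask for quantifiers that respect this order, and even for entanglement to account for at most half of the total correlations \cite{LiLuo}. The entanglement of formation and the von Neumann mutual information fail the latter test \cite{LiLuo,Hayden}.

Gaussian states of bosonic modes behave better, provided that one works with the R\'enyi-2 entropy, which for them is half the log-determinant of the covariance matrix (CM). Lami, Hirche, Adesso and Winter \cite[Theorem 6]{LHAW16} showed that the mutual information $\I$ and the Gaussian entanglement $\E$ built on this entropy \cite{AGS}, together with the Gaussian steerability $\G$ \cite{Kogias}, obey
\begin{equation}\label{hier}
\tfrac12\,\I(A:B)\ \geq\ \E(A:B)\ \geq\ \G(A\rangle B)
\end{equation}
for all bipartite Gaussian states, with equalities for pure ones. From this they deduced that $\E$ is monogamous for any number of modes per party.

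Their proof of the left inequality writes a trial pure state as the matrix geometric mean of the CM and its symplectic inverse. It then estimates a marginal of this mean by Ando's theorem on positive maps \cite{Ando} and the block inversion formula. The right inequality rests on the monotonicity of symplectic eigenvalues \cite{Giedke}. A later paper \cite{LHAW17} proves that $\I$ is convex along geodesics of positive matrices, again from Ando's theorem, and extends the left inequality to the conditional mutual information; see also \cite{LamiThesis,HircheThesis}. All the proofs we know of go through the geometric mean.

In this Letter we show that the left inequality in \eqref{hier} follows from $\I\geq0$, applied to a different positive matrix. We keep the trial state of \cite{LHAW16}, but use it to build a linear map that leaves the CM invariant. Applying this map to the variables of $A$ alone preserves both marginals, and its Jacobian measures the entanglement of the trial state. For the right inequality we show that the determinant bound found in \cite{Kogias} for one steered mode suffices in general, once the unsteered modes are discarded. We begin with the matrix inequality and then turn to quantum states. Throughout, a CM is a real symmetric positive definite matrix, subscripts denote principal blocks, and logarithms are natural.

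\paragraph*{Determinant inequalities.}
For a CM $M=\left(\begin{smallmatrix}M_A&X\\X^T&M_B\end{smallmatrix}\right)$, the Schur complement of $M_A$ is $M/M_A=M_B-X^TM_A^{-1}X$. Completing the square gives three textbook facts \cite{HJ}. (i) Factorization: $\det M=\det M_A\det(M/M_A)$. (ii) Minimum principle: $y^T(M/M_A)y$ is the minimum over $x$ of $(x,y)^TM(x,y)$; in particular $M/M_A$ increases with $M$. (iii) Fischer's inequality: $\det M\leq\det M_A\det M_B$, which follows from (i) and $M/M_A\leq M_B$, and holds trivially for singular $M\geq0$ too.

Fact (iii) is the subadditivity of entropy for Gaussian random vectors \cite{CT}. It says that
\begin{equation}\label{I2}
\I(A:B)_M=\frac12\log\frac{\det M_A\det M_B}{\det M}
\end{equation}
is nonnegative. Any symmetry of the matrix gives a further bound of the same kind.

\begin{prop}[Subadditivity in the presence of a symmetry]\label{sym}
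Let $V$ be a bipartite CM, and let $J=\left(\begin{smallmatrix}J_A&K\\ L&J_B\end{smallmatrix}\right)$ be a real matrix with $JVJ^T=V$. Then
\begin{equation}\label{symeq}
(\det J_A)^2\det V\ \leq\ \det V_A\det V_B\,.
\end{equation}
Equality holds if $JV$ is block diagonal.
\end{prop}

\begin{proof}
Let $T$ consist of the $A$ rows of $J$ and the $B$ rows of the identity. Since $JVJ^T=V$,
\begin{equation}\label{T}
T=\begin{pmatrix}J_A&K\\0&\id\end{pmatrix},\qquad
TVT^T=\begin{pmatrix}V_A&Y\\Y^T&V_B\end{pmatrix},
\end{equation}
where $Y$ is the upper right block of $JV$. As $\det T=\det J_A$, inequality \eqref{symeq} is (iii) for $TVT^T$. It is an equality if $Y=0$.
\end{proof}

From now on each party consists of finitely many modes, with symplectic form $\Omega=\left(\begin{smallmatrix}0&1\\-1&0\end{smallmatrix}\right)^{\oplus n}$ on $n$ modes. A real matrix $S$ is symplectic if $S\Omega S^T=\Omega$, or equivalently $S^T\Omega S=\Omega$; then $\det S=1$. Williamson's theorem \cite{Williamson} states that every CM on $n$ modes has the form
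\begin{equation}\label{will}
V=SDS^T,\qquad D={\bigoplus}_{j=1}^n\,\nu_j\id_2\,,
\end{equation}
with $S$ symplectic. The numbers $\nu_j>0$ are its symplectic eigenvalues.

The CMs of Gaussian states, or \emph{quantum} CMs, are those with $V+i\Omega\geq0$ \cite{Simon}. Since $V+i\Omega=S(D+i\Omega)S^T$, this means $D\geq\id$. The state is pure when $D=\id$, that is, when $V=SS^T$, and we then call $V$ pure. The condition $V+i\Omega\geq0$ passes to the block of any set $Z$ of modes. Hence every quantum CM satisfies the uncertainty relation
\begin{equation}\label{unc}
\det V_Z\geq1\,.
\end{equation}

The normal form \eqref{will} comes with a symmetry, namely the rotation of every normal mode by a quarter period.

\begin{prop}[Rotation bound]\label{rot}
Let $V=SDS^T$ be a bipartite CM in the form \eqref{will}, and put $\gamma=SS^T$. Then
\begin{equation}\label{roteq}
\log\det\gamma_A\ \leq\ \I(A:B)_V\,,
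\end{equation}
with equality if $V$ is pure.
\end{prop}

\begin{proof}
Set $J=\gamma\Omega$. Then $JS=SS^T\Omega S=S\Omega$, and $\Omega$ commutes with $D$, so
\begin{equation*}
JVJ^T=S\,\Omega D\Omega^TS^T=V\,.
\end{equation*}
As $\Omega$ is block diagonal, $J_A=\gamma_A\Omega_A$ and $\det J_A=\det\gamma_A$. Thus \eqref{symeq} reads \eqref{roteq}. If $V$ is pure, then $JV=S\Omega S^T=\Omega$ is block diagonal and equality holds.
\end{proof}

\begin{rem}
The matrix $J=S\Omega S^{-1}$ is the familiar complex structure of a Gaussian state (see e.g.\ \cite{HW}). The map $T$ in \eqref{T} is in general not symplectic. This does no harm, because (iii) holds for all positive matrices. The proof also identifies the slack in \eqref{roteq} as a mutual information:
\begin{equation*}
\I(A:B)_V=\log\det\gamma_A+\I(A:B)_{TVT^T}\,.
\end{equation*}
\end{rem}

\paragraph*{Gaussian steerability.}
Let $V$ be a quantum CM on $AB$, and let $\mu_j$ be the symplectic eigenvalues of $V/V_A$. The steerability of $B$ by Gaussian measurements on $A$ is quantified by \cite{Kogias}
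\begin{equation}\label{G}
\G(A\rangle B)_V=-\sum_{j:\,\mu_j<1}\log\mu_j\,.
\end{equation}

\begin{prop}[Uncertainty limits steering]\label{steer}
If $\gamma\leq V$ are quantum CMs on $AB$, then $\G(A\rangle B)_V\leq\frac12\log\det\gamma_A$.
\end{prop}

\begin{proof}
A congruence by $\id_A\oplus R$, with $R$ symplectic, preserves the hypotheses and $\gamma_A$, and sends $V/V_A$ to $R(V/V_A)R^T$. By \eqref{will} we may therefore assume $V/V_A=\bigoplus_j\mu_j\id_2$. Let $B'$ be the set of modes of $B$ with $\mu_j<1$. If it is empty, the claim is \eqref{unc}. Otherwise $V_{AB'}/V_A$ is the $B'$ block of $V/V_A$, and (ii), (i) and \eqref{unc} give, in turn,
\begin{align*}
e^{-2\G(A\rangle B)_V}=\det(V_{AB'}/V_A)&\geq\det(\gamma_{AB'}/\gamma_A)\\
&=\frac{\det\gamma_{AB'}}{\det\gamma_A}\geq\frac1{\det\gamma_A}\,.\qedhere
\end{align*}
\end{proof}

\paragraph*{Gaussian entanglement and the hierarchy.}
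For a Gaussian state with quantum CM $V$, the R\'enyi-2 mutual information is \eqref{I2}, and the Gaussian R\'enyi-2 entanglement \cite{Wolf,AGS} is
\begin{equation}\label{E2}
\E(A:B)_V=\inf_{\gamma\ \text{pure},\ \gamma\leq V}\ \tfrac12\log\det\gamma_A\,.
\end{equation}
Propositions~\ref{rot} and \ref{steer} bound this infimum from the two sides.

\begin{thm}[Correlations hierarchy \cite{LHAW16}]\label{main}
For every Gaussian state of $AB$, with quantum CM $V$ and any number of modes per party,
\begin{equation*}
\tfrac12\,\I(A:B)_V\ \geq\ \E(A:B)_V\ \geq\ \G(A\rangle B)_V\,.
\end{equation*}
If the state is pure, all three quantities equal $\frac12\log\det V_A$.
\end{thm}

\begin{proof}
In \eqref{will} we have $D\geq\id$, so the pure CM $\gamma=SS^T$ satisfies $\gamma\leq V$. Proposition~\ref{rot} then gives the left inequality. Proposition~\ref{steer}, applied to every pure $\gamma\leq V$, gives the right one.

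If $V$ is pure, then $\frac12\I(A:B)_V=\frac12\log\det V_A$ by Proposition~\ref{rot}. On the other hand, \eqref{G}, (i) and $\det V=1$ yield
\begin{equation*}
\G(A\rangle B)_V\geq-\tfrac12\log\det(V/V_A)=\tfrac12\log\det V_A\,.
\end{equation*}
Both inequalities are therefore equalities.
\end{proof}

This completes the proof of the hierarchy. Monogamy follows from it by the argument of \cite{LHAW16}, which we include for completeness.

\begin{cor}[Monogamy of $\E$ \cite{LHAW16}]\label{mono}
For every Gaussian state of $AB_1\ldots B_k$,
\begin{equation*}
\E(A:B_1\ldots B_k)\ \geq\ {\sum}_{j=1}^k\,\E(A:B_j)\,.
\end{equation*}
\end{cor}

\begin{proof}
By induction it is enough to treat three parties $A,B,C$. Let $\gamma\leq V_{ABC}$ be pure. The equality case of Proposition~\ref{rot} says that complementary blocks of a pure CM have the same determinant, so $\det\gamma_{AB}=\det\gamma_C$ and $\det\gamma_{AC}=\det\gamma_B$. Hence
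\begin{align*}
\tfrac12\log\det\gamma_A&=\tfrac12\I(A:B)_\gamma+\tfrac12\I(A:C)_\gamma\\
&\geq\E(A:B)_\gamma+\E(A:C)_\gamma\\
&\geq\E(A:B)_V+\E(A:C)_V\,.
\end{align*}
The second line is Theorem~\ref{main}. The third holds because the feasible set in \eqref{E2} grows with the CM. Now take the infimum over $\gamma$.
\end{proof}

\paragraph*{Conclusions.}
We have proved the Gaussian R\'enyi-2 hierarchy of \cite{LHAW16} in full, including its pure state case, from Williamson's theorem and facts (i)--(iii). The trial state is the one used there; what changes is the way it is estimated. A single application of Fischer's inequality replaces the theory of the geometric mean, and the relation $\det V_Z\geq1$ replaces the monotonicity of symplectic eigenvalues. The proof also explains the factor $\frac12$ in \eqref{hier}: the Jacobian of the rotation of $A$ is $\det\gamma_A$, whose logarithm is twice the entanglement of the trial state.

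Proposition~\ref{rot} does not require a quantum CM, and the Appendix uses this freedom to recover the conditional bound of \cite{LHAW17}. Our argument is specific to the log-determinant. We make no claim about R\'enyi entropies of other orders, which \cite{LHAW16} discusses separately from its theorem.

\appendix
\section*{Appendix: Tripartite inequalities}

Nothing in this Appendix is needed for Theorem~\ref{main}. We show that two known tripartite results are within reach of the same tools.

The first is the operator inequality of \cite[Theorem 3]{LHAW16}, obtained there by purification or by concavity. It can be read off the uncertainty principle, in the manner of the inferred variance arguments of \cite{Reid}.

\begin{prop}[Monogamy of Schur complements \cite{LHAW16}]\label{schur}
For every quantum CM on $XYZ$,
\begin{equation*}
V_{XZ}/V_X\ \geq\ \Omega_Z\,(V_{YZ}/V_Y)^{-1}\,\Omega_Z^T\,.
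\end{equation*}
The system $X$ may be empty, in which case the left side is $V_Z$.
\end{prop}

\begin{proof}
For real vectors $u,v$, testing $V+i\Omega\geq0$ on $u+iv$ gives $u^TVu+v^TVv\geq2u^T\Omega v$. Take $u=(x,0,z)$ and $v=(0,y,w)$, so that the right side is $2z^T\Omega_Zw$. Minimizing over $x$ and $y$ by (ii), we find
\begin{equation*}
z^T(V_{XZ}/V_X)z+w^T(V_{YZ}/V_Y)w\ \geq\ 2z^T\Omega_Zw\,.
\end{equation*}
Now choose $w=(V_{YZ}/V_Y)^{-1}\Omega_Z^Tz$.
\end{proof}

The second is the conditional form of the left inequality in \eqref{hier}. As in \cite{LHAW17}, we take the trial state from a Schur complement.

\begin{prop}[Conditional bound \cite{LHAW17}]
For every quantum CM on $ABC$,
\begin{equation*}
\frac14\log\frac{\det V_{AC}\det V_{BC}}{\det V_C\det V_{ABC}}\ \geq\ \E(A:B)_V\,.
\end{equation*}
\end{prop}

\begin{proof}
Write $W=V_{ABC}/V_C=SDS^T$ as in \eqref{will}, and put $\gamma=SS^T$. By (i) the left side equals $\frac12\I(A:B)_W$, which is at least $\frac12\log\det\gamma_A$ by Proposition~\ref{rot}. It remains to check that $\gamma\leq V_{AB}$. We have $V_{AB}\geq W=SDS^T$. Proposition~\ref{schur}, with $X$ empty, $Y=C$ and $Z=AB$, gives $V_{AB}\geq\Omega W^{-1}\Omega^T=SD^{-1}S^T$, where we used $\Omega S^{-T}=S\Omega$. Averaging the two bounds,
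\begin{equation*}
V_{AB}\ \geq\ S\,\frac{D+D^{-1}}2\,S^T\ \geq\ \gamma\,.\qedhere
\end{equation*}
\end{proof}

\end{document}
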